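# Sketched Leverage Scores Reveal Everything or Almost Nothing: A Sharp Reconstruction Threshold for Federated Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feature selection phase of FL-Sailer, a client multiplies its binary $n\times d$ data matrix by a secret $k\times n$ Gaussian matrix and uploads the $d$ column leverage scores of the product. We ask whether this one message determines the data. For independent entries with arbitrary, unknown probabilities in a compact subinterval of $(0,1/2)$, the answer changes sharply at $d=kn$, provided $1\ll k\ll n/\log n$. If $d\ge(1+\varepsilon)kn$, the scores determine every row of the matrix. If $d\le(1-\varepsilon)kn$, they carry a vanishing fraction of its entropy, even at infinite precision. At a constant factor above the threshold, polynomially many bits per score suffice to recover the matrix, and $O(\log n)$ bits suffice to recover one row from the others. The main tool is a deterministic rigidity theorem for the set of score vectors that a matrix can produce. All reconstruction results are information-theoretic.

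## 1 Introduction

Institutions that cannot pool their genomic data must still agree on which features to analyze. FL-Sailer (Zhang et al., 2026) does this for single-cell chromatin accessibility data with one message per client. The client compresses its $n$ cells to $k\ll n$ random combinations and reports the leverage score of each of the $d$ features. Its authors state that they claim no formal privacy guarantee.

The message nevertheless looks well protected. The server never sees the random sketch, orthogonalization discards the scale of the data, and each column is reduced to one number. A server that wants the data must recover $nd$ bits from $d$ values of a quadratic form that it does not know.

We determine when this is possible. The sketch acts as a key of $kn$ real numbers, which can mask about $kn$ scores. Slightly beyond that point, the server can recover *all* the columns. Our contributions are:

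- **Exact reconstruction from one message.** If $d\ge(k+C)n$, the scores determine the matrix up to the order of its rows. The server needs neither the sketch nor the distribution of the data (Theorem 5.1(a)).
- **A matching impossibility result.** Just below $d=kn$, the message carries $O(\log n)$ bits per feature about data that have $\Theta(n)$ bits per feature. No estimate is asymptotically more accurate than the zero matrix (Theorem 5.1(b), Corollary 5.2).
- **A rigidity theorem for leverage scores.** Under a rank condition and a connectivity condition, any part of the score distribution with positive probability determines the row space, up to column signs (Theorem 4.2).
- **Reconstruction at finite precision.** If $d\ge Ckn$, polynomial precision suffices for the whole matrix, and logarithmic precision suffices for one cell given the rest (Theorems 6.1 and 6.2).

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 develops the geometry, Section 5 proves the threshold, and Section 6 treats finite precision. The appendices contain the remaining proofs.

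## 2 Related Work

### 2.1 The Privacy Side: Sketches and Reconstruction Attacks

Blocki et al. (2012) showed that a secret Gaussian projection can itself give differential privacy, when the data matrix has full column rank and large singular values. Here $d>n$, so that condition fails. Reconstruction attacks go back to Dinur and Nissim (2003), and Balle et al. (2022) study adversaries who know all records but one. Cairney-Leeming et al. (2026) find a sharp reconstruction transition governed by the budget of a differentially private mechanism. The message studied here has no added noise.

The closest work on leverage scores is by Z. Li et al. (2024). They assume that the matrix is known and use its scores to fit the parameters of an unknown rescaling.

### 2.2 The Geometric Side: Hidden Sums and Unlabeled Measurements

For $k=1$, our problem is a real, sign-free version of the hidden subset sum problem (Nguyen and Stern, 1999). Q. Li et al. (2024) apply that problem to gradient inversion.

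The closest mathematical precedent is by Gortler, Theran and Thurston (2019), who recover a globally rigid graph from the unlabeled edge lengths of a generic embedding. We borrow their strategy of identifying the set of all possible measurements from one generic point. Our regularity condition is modeled on the maximal-rank stress matrices of Connelly (2005). We also use the duality between numerical ranges and characteristic polynomials that underlies Kippenhahn's theorem (see Plaumann et al., 2021). Choosing the sparsest basis of a row space follows Spielman et al. (2012).

### 2.3 Remaining Gaps: Structure, Converse, and Precision

**The structure gap.** Hidden subset sums are linear in the unknown columns, and unlabeled rigidity concerns columns that are edge vectors of a graph. Our measurements are quadratic in arbitrary columns, with a normalization that couples them all.

**The converse gap.** Failure of unique recovery does not imply that little is revealed. An all-or-nothing statement needs an information bound.

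**The precision gap.** A genericity argument gives no useful bound on the number of digits that an attack needs.

To our knowledge, neither side of the threshold was previously known for leverage scores.

## 3 Overview and Problem Setup

### 3.1 Problem Formulation and Notation

The client holds $A\in\{0,1\}^{n\times d}$, with rows $r_i$ and columns $a_j$. It independently draws $\Omega\in\mathbb R^{k\times n}$ with i.i.d. standard Gaussian entries. It sends $\hat\ell\in[0,1]^d$, the diagonal of the orthogonal projector onto $\operatorname{row}(\Omega A)$. This is Phase 1 of Algorithm 1 in Zhang et al. (2026), with $k=s_k$.

When $A$ has rank $n$,
$$
\hat\ell_j=a_j^\top Ma_j,\qquad M=\Omega^\top H^{-1}\Omega,\qquad H=\Omega G\Omega^\top,\qquad G=AA^\top,
$$
and $\sum_j\hat\ell_j=k$. We write $\circ$ for the entrywise product, $\|\cdot\|_0$ for the number of nonzero entries, and $\mathrm I(\cdot\,;\cdot)$ for mutual information.

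### 3.2 Reconstruction task and assumptions

**Assumption 3.1 (Heterogeneous binary data).** Fix $p\in(0,1/4]$ and $\gamma\ge3$. The entries $A_{ij}\sim\operatorname{Bernoulli}(p_{ij})$ are independent, with $p\le p_{ij}\le 1/2-p$. Also $1\le k<n/2$ and $d\le n^\gamma$.

The probabilities $p_{ij}$ are otherwise arbitrary, so they can encode cell types, sequencing depths and batch effects. Let $\mu_j$ be the law of $a_j$. Constants $c,C>0$ depend only on $p$ and $\gamma$ and may change between lines. We take $n$ sufficiently large.

**Problem 3.2 (Reconstruction from scores).** Given only $n$, $k$ and $\hat\ell$, recover $A$ up to a permutation of its rows.

## 4 The Geometry of Sketched Scores: Theoretical Foundations

**Overview.** For fixed data, the scores trace out a set as the sketch varies. Section 4.1 shows that this set identifies the data when there are many features. Section 4.2 shows that with fewer features, the scores have a density that is bounded outside a rare event.

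### 4.1 Rigidity Above the Threshold

Let $\mathrm{Gr}$ be the manifold of rank-$k$ orthogonal projectors on $\mathbb R^n$. For a real $n\times d$ matrix $A$ of rank $n$, put
$$
u_j=G^{-1/2}a_j,\qquad \Phi_A(P)=(u_j^\top Pu_j)_{j\le d},\qquad \mathcal X_A=\Phi_A(\mathrm{Gr}).
$$
Then $\hat\ell=\Phi_A(P_\Omega)$, where $P_\Omega$ projects onto $\operatorname{row}(\Omega G^{1/2})$. Thus $\mathcal X_A$ is the set of messages that $A$ can produce.

For $y\in\mathbb R^d$, let $S_A(y)=\sum_jy_ja_ja_j^\top$. If $\Omega$ has rank $k$, the space $\{\Omega S:S\text{ symmetric}\}$ has dimension $D_0=kn-\binom k2$.

**Definition 4.1.** A rank-$k$ sketch $\Omega$ is *regular* for $A$ if the linear map $y\mapsto\Omega S_A(y)$ has rank $D_0$ and its kernel contains a vector $y$ with $\operatorname{rank}S_A(y)=n-k$. The matrix $A$ is *indecomposable* if its columns do not lie in the union of two complementary nonzero subspaces.

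**Theorem 4.2 (Rigidity).** *Let $A,B\in\mathbb R^{n\times d}$ have rank $n$, and let $1\le k<n/2$. Suppose that $A$ is indecomposable and has a regular sketch. If the scores of $A$ lie in $\mathcal X_B$ with positive probability, then $\operatorname{row}(A)=\operatorname{row}(B\Sigma)$ for a diagonal sign matrix $\Sigma$.*

**Remark 4.3.** The signs are unavoidable, even for binary matrices. The matrix with rows $r_1,r_1\oplus r_2,\dots,r_1\oplus r_n$ has the same row space as $A$ up to column signs, and hence the same set of messages. Sparsity removes this ambiguity.

**Lemma 4.4 (Typical matrices).** *If $d\ge Cn$, then with probability $1-e^{-cn}$:*

1. *$G\succeq I_n$;*
2. *$\|A^\top z\|_0>\|r_i\|_0$ whenever $z_i\ne0$ and $\|z\|_0\ge2$;*
3. *$A$ is indecomposable.*

**Lemma 4.5 (Regularity).** *If $d\ge(k+C)n$, then with probability $1-e^{-cn}$ the sketch $[I_k\ 0]$ is regular for $A$.*

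Lemma 4.4 is proved in Appendix A, and the other two results in Appendix B.

### 4.2 Masking Below the Threshold

For a subspace $F\subseteq\operatorname{row}(A)$, let $F'=\operatorname{row}(A)\cap F^\perp$. Write $F\circ F'$ for the span of all $f\circ g$ with $f\in F$ and $g\in F'$. These are the directions in which a change of sketch can move the scores.

**Lemma 4.6 (All directions occur).** *If $Cn\le d\le k\bigl(n-C(k+\log n)\log n\bigr)$, then with probability $1-O(n^{-2})$ some $k$-dimensional $F\subseteq\operatorname{row}(A)$ satisfies $F\circ F'=\mathbf 1^\perp$.*

Because $A$ has integer entries, one such subspace already gives a quantitative bound.

**Lemma 4.7 (Bounded density).** *Fix a binary $A$ of rank $n$ that has such a subspace. There is an event $\mathcal E_A$ of probability $1-O(n^{-2})$ such that, for every Borel set $E\subseteq\mathbb R^{d-1}$,*
$$
\Pr\bigl[(\hat\ell_1,\dots,\hat\ell_{d-1})\in E,\ \mathcal E_A\bigr]\le n^{C(d+k^2)}\operatorname{vol}(E).
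$$

Both lemmas are proved in Appendix C.

### 4.3 Algorithm Overview

> **Algorithm 1: Sparsest consistent matrix**
>
> **Input:** $n$, $k$, $\hat\ell$.
>
> **Phase 1.** List all $B\in\{0,1\}^{n\times d}$ of rank $n$ with $\hat\ell\in\mathcal X_B$.
>
> **Phase 2.** Return a listed matrix with the fewest ones.

## 5 The Reconstruction Threshold

**Overview.** We now combine the two halves of Section 4.

**Theorem 5.1 (Main Result).** *Under Assumption 3.1:*

**(a)** *If $d\ge(k+C)n$, Algorithm 1 returns $A$, up to row order, with probability at least $1-e^{-cn}$.*

**(b)** *If $Cn\le d\le k\bigl(n-C(k+\log n)\log n\bigr)$, then*
$$
\mathrm I(A;\hat\ell)\le C(d+k^2)\log n.
$$

*Proof.* **Part A: Reconstruction.** Fix $A$ satisfying Lemmas 4.4 and 4.5. It is listed almost surely. There are finitely many candidates, so by Theorem 4.2, almost surely every listed $B$ satisfies $B\Sigma=TA$ for some sign matrix $\Sigma$ and invertible $T$.

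Reorder the rows of $B$ so that $T$ has no zero on its diagonal. By Lemma 4.4(2), row $i$ of $B$ has at least $\|r_i\|_0$ ones, with equality only if row $i$ of $T$ has one nonzero entry. A minimizer therefore has $T$ diagonal. It then has the same support as $A$, and so equals $A$.

**Part B: Information bound.** Let $\mathcal E$ be the event that $A$ satisfies Lemmas 4.4 and 4.6 and that $\mathcal E_A$ occurs. Given $A$ and $\mathcal E$, the first $d-1$ scores have density at most $2n^{C(d+k^2)}$ on $[0,1]^{d-1}$, and they determine the last score.

Mutual information is at most the average relative entropy from any fixed reference law. Taking the uniform law as reference gives $\mathrm I(A;\hat\ell\mid\mathcal E)\le C(d+k^2)\log n$. Finally,
$$
\mathrm I(A;\hat\ell)\le1+nd\Pr(\mathcal E^c)+\mathrm I(A;\hat\ell\mid\mathcal E),
$$
and $\Pr(\mathcal E^c)=O(n^{-2})$. ∎

**Corollary 5.2 (All or nothing).** *Fix $\varepsilon>0$, and let $k\to\infty$ with $k=o(n/\log n)$.*

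- *If $d\ge(1+\varepsilon)kn$, exact reconstruction succeeds with probability tending to one.*
- *If $Cn\le d\le(1-\varepsilon)kn$, then $\mathrm I(A;\hat\ell)=o(nd)$. Every binary estimate of $A$, even after the best reordering of its rows, has at least $\sum_{ij}p_{ij}-o(nd)$ wrong entries in expectation.*

*Proof.* Only the last claim is not immediate. For the reordered estimate $\tilde A$, independence of the entries of $A$ gives
$$
\sum_{ij}\mathrm I(A_{ij};\tilde A_{ij})\le\mathrm I(A;\hat\ell)+\log n!=o(nd).
$$
A guess independent of $A_{ij}$ is wrong with probability at least $p_{ij}$. By Pinsker's inequality, $\Pr(\tilde A_{ij}\ne A_{ij})\ge p_{ij}-\mathrm I(A_{ij};\tilde A_{ij})^{1/2}$. Sum over $i,j$ and apply Cauchy–Schwarz. ∎

For comparison, the zero matrix has exactly $\sum_{ij}p_{ij}$ wrong entries in expectation.

## 6 Reconstruction at Finite Precision

**Overview.** Rounding can only decrease mutual information, so Theorem 5.1(b) holds at every precision. We show that reconstruction also survives rounding. The scores are *known to $b$ bits* if the server has any vector within $2^{-b}$ of $\hat\ell$ in each coordinate.

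**Theorem 6.1 (The whole matrix).** *Suppose $k\le cn/\log n$ and $d\ge Ckn$. With probability $1-O(1/n)$, the matrix $A$ can be recovered up to row order from scores known to $Ck^2n^4d$ bits.*

*Proof sketch.* A pigeonhole argument expresses the secret matrix $M$ as a rational function of the scores, with polynomial degree and polynomially many digits per coefficient. Consistency with a candidate then reduces to zero tests of integer polynomials, whose nonzero values are rarely very small. The complete proof is in Appendix D.1.

**Theorem 6.2 (One cell).** *Suppose $d\ge Ckn$ and the server knows $r_1,\dots,r_{n-1}$. With probability $1-O(1/n)$, it can recover $r_n$ exactly from scores known to $C\log n$ bits.*

The proof is in Appendix D.2.

## 7 Conclusion

A secret sketch with $k$ rows protects a client against reconstruction from its scores until the number of features reaches $kn$. Beyond that point the scores determine every cell. A smaller sketch therefore lowers the threshold, and a client needs $k$ above about $d/n$ to stay on the safe side.

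These results have limits. The decoders use exhaustive search, and we do not know an efficient one near the threshold. At polynomial precision we locate the threshold only up to a constant factor. Theorem 5.1(b) concerns one score message, and does not exclude membership inference or leakage during training.

## Appendix A. Probabilistic Preliminaries

### A.1 Standard Facts

Let $\mu$ be a product measure on $\{0,1\}^n$ with marginals in $[p,1-p]$.

**(F1)** There is $c_0=c_0(p)>0$ such that every polynomial $q$ of degree at most two satisfies
$$
\mu\bigl(|q|\ge\tfrac12\|q\|_{L^2(\mu)}\bigr)\ge c_0,\qquad \max_{\{0,1\}^n}|q|\le Cn\|q\|_{L^2(\mu)}.
$$
The first bound follows from hypercontractivity and Paley–Zygmund (O'Donnell, 2014, Chapters 9–10). The second is Cauchy–Schwarz in the product basis.

**(F2)** An affine subspace of codimension $t$ has measure at most $(1-p)^t$ (Odlyzko's bound). If an affine function $l$ has $m$ linear coefficients of modulus at least $\delta$, then $\mu(|l|\le4\delta)\le C/\sqrt m$ (Kolmogorov–Rogozin).

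**(F3)** Consider sets defined by a fixed Boolean combination of boundedly many polynomial inequalities, of bounded degree in $v$ real parameters. They have VC dimension $O(v)$ (Goldberg and Jerrum, 1995). Hence, if $d\ge Cv/\eta^2$, then with probability $1-e^{-c\eta^2d}$ every such set $E$ satisfies
$$
\Bigl|\#\{j:a_j\in E\}-\sum_j\mu_j(E)\Bigr|\le\eta d.
$$
The usual symmetrization proof needs only independence of the columns.

**Lemma A.1 (Integer polynomials are rarely small).** *Let $\Psi$ be a nonzero integer polynomial of degree at most $e$, where $e\ge1$, in independent standard Gaussians. Then $\Pr(|\Psi|\le t^{2e})\le\kappa t$ for all $t>0$, where $\kappa$ is an absolute constant.*

*Proof.* Let $\kappa=\sup_{\zeta\in\mathbb C}\mathbb E|g-\zeta|^{-1/2}\in[1,\infty)$. We show $\mathbb E|\Psi|^{-1/(2e)}\le\kappa^{\deg\Psi/e}$ by the induction on variables familiar from Mahler measure. The bound holds for nonzero integer constants.

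Factor $\Psi=\Psi_1\prod_{i\le s}(g-\zeta_i)$ in its last variable. The leading coefficient $\Psi_1$ is a nonzero integer polynomial of degree at most $\deg\Psi-s$. By Hölder's inequality, $\mathbb E_g\prod_i|g-\zeta_i|^{-1/(2e)}\le\kappa^{s/e}$. This completes the induction, and Markov's inequality gives the lemma. ∎

### A.2 Proof of Lemma 4.4

*Part 1.* For a unit vector $z$, the variance of $z^\top a_j$ is at least $p(1-p)$. By (F1) and (F3), simultaneously for all such $z$, at least $cd$ columns have $|z^\top a_j|\ge c$. Thus $G\succeq I_n$ when $d\ge Cn$.

*Part 2.* Suppose $z_i,z_l\ne0$ with $i\ne l$, and fix the other coordinates of $a_j$. The solutions of $z^\top a_j=0$ lie in a single parity class of the two remaining bits. The odd class is the less likely one, so
$$
\Pr(z^\top a_j\ne0)\ge p_{ij}+p_{lj}(1-2p_{ij})\ge p_{ij}+2p^2.
$$
Apply (F3) to hyperplanes with $\eta=p^2/2$.

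*Part 3.* If $A$ is decomposable, then $\operatorname{row}(A)=V_1\oplus V_2$ for nonzero subspaces with disjoint supports. Split $r_i=A^\top z+A^\top z'$ accordingly. Since $z+z'=e_i$, we may assume $z_i\ne0$. As $\|A^\top z\|_0\le\|r_i\|_0$, Part 2 makes $z$ a multiple of $e_i$.

So every row lies in $V_1$ or $V_2$, and some two rows have disjoint supports. This has probability at most $n^2(1-p^2)^d$. ∎

## Appendix B. Rigidity of the Score Set

Put $L_A(y)=\sum_jy_ju_ju_j^\top$ and $\chi_A(z,y)=\det(zI_n-L_A(y))$. Let $\lambda_1,\dots,\lambda_n$ be the roots of $\chi_A$ in an algebraic closure of $\mathbb R(y)$. Define
$$
\rho_A(z,y)=\prod_{K\subseteq[n],\,|K|=k}\Bigl(z-\sum_{i\in K}\lambda_i\Bigr)\in\mathbb R[y][z].
$$

### B.1 The Galois Group

**Lemma B.1.** *If $A$ has rank $n$ and is indecomposable, then the $\lambda_i$ are algebraically independent over $\mathbb R$, and $\rho_A$ is irreducible over $\mathbb R(y)$.*

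*Proof.* For every proper nonzero subspace $E$, some $u_j$ lies in neither $E$ nor $E^\perp$. After reordering, we may therefore assume that $u_1,\dots,u_n$ are independent and that each $u_m$, $2\le m\le n$, is nonorthogonal to an earlier one.

Let $\Gamma$ be their Gram matrix and $\Gamma_m$ its leading $m\times m$ block. Set
$$
\chi_m=\det\bigl(zI_m-\operatorname{diag}(y_1,\dots,y_m)\Gamma_m\bigr).
$$
Setting $y_j=0$ for $j>n$ turns $\chi_A$ into $\chi_n$. We use the standard fact that the Galois group of a monic polynomial contains, as a permutation group, that of any separable specialization.

We show by induction that $\chi_m$ has group $\mathfrak S_m$. The case $m=1$ is trivial. Setting $y_m=0$ gives the separable polynomial $z\chi_{m-1}$, so the group contains $\mathfrak S_{m-1}$. Hence it either equals $\mathfrak S_m$ or fixes a root.

By Gauss's lemma and homogeneity, a fixed root is a linear form in $y$. We may assume that it vanishes at $y_m=0$. For $m\ge3$ this follows from irreducibility of $\chi_{m-1}$, and for $m=2$ both roots are linear forms.

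The root is thus $\alpha y_m$, with $\alpha\ne0$ because $\det\Gamma_m\ne0$. Setting the other variables to zero gives $\alpha=\Gamma_{mm}$. Now keep only $y_m$ and $y_l$, where $l<m$ and $\Gamma_{lm}\ne0$. Then $\chi_m$ becomes
$$
z^{m-2}\bigl[(z-y_l\Gamma_{ll})(z-y_m\Gamma_{mm})-y_ly_m\Gamma_{lm}^2\bigr],
$$
which is nonzero at $z=y_m\Gamma_{mm}$. This contradiction completes the induction. So $\chi_A$ has group $\mathfrak S_n$.

The coefficient of $z^{n-m}$ in $\chi_n$ has lexicographic leading monomial $y_1\cdots y_m$. These $n$ monomials are algebraically independent. Hence so are the coefficients of $\chi_n$, those of $\chi_A$, and the $\lambda_i$. The roots of $\rho_A$ are therefore distinct and form one Galois orbit. ∎

### B.2 Proof of Theorem 4.2

**Step 1: Regular sketches are dense.** Start from a regular $\Omega_0$ and its vector $y_0$. Fix a $D_0\times D_0$ minor of $y\mapsto\Omega S_A(y)$ that is nonzero at $\Omega_0$. The rank never exceeds $D_0$, so Cramer's rule extends $y_0$ to a rational kernel vector $y(\Omega)$. Outside a proper algebraic set, $S_A(y(\Omega))$ has rank at least $n-k$, and hence exactly $n-k$.

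Next, $\langle y,\Phi_A(P)\rangle=\operatorname{tr}(L_A(y)P)$. The tangent vectors to $\mathrm{Gr}$ at $P$ are the symmetric matrices that are block off-diagonal with respect to $P$. Therefore
$$
y\perp\operatorname{im}\mathrm d\Phi_A(P)\iff PL_A(y)(I_n-P)=0.\tag{1}
$$
If $P=P_\Omega$ with $\Omega$ regular, the map $y\mapsto PL_A(y)(I_n-P)$ attains every off-diagonal block. So $\mathrm d\Phi_A(P)$ is injective. Also, some $y$ has $\ker L_A(y)=\operatorname{im}P$.

**Step 2: $\rho_A=\rho_B$.** The law of $P_\Omega$ is absolutely continuous. The semialgebraic set $\Phi_A^{-1}(\mathcal X_B)$ therefore has positive volume, and so has interior.

Semialgebraic selections exist and are $C^1$ outside a set of smaller dimension (Bochnak et al., 1998). We thus obtain a nonempty open $O\subseteq\mathrm{Gr}$ and a $C^1$ map $\psi:O\to\mathrm{Gr}$ with $\Phi_B(\psi(P))=\Phi_A(P)$.

Choose $P_*\in O$ coming from a regular sketch, and shrink $O$ around it so that $\mathrm d\Phi_A$ is injective throughout. Then $\mathrm d\psi$ is invertible, and
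$$
\operatorname{im}\mathrm d\Phi_A(P)=\operatorname{im}\mathrm d\Phi_B(\psi(P))\qquad(P\in O).\tag{2}
$$

Take $y_*$ with $\ker L_A(y_*)=\operatorname{im}P_*$. For $y$ near $y_*$, let $P(y)$ be the spectral projector of $L_A(y)$ for the $k$ eigenvalues nearest zero. It lies in $O$. By (1) and (2), $\psi(P(y))$ commutes with $L_B(y)$. Moreover,
$$
\operatorname{tr}\bigl(L_A(y)P(y)\bigr)=\operatorname{tr}\bigl(L_B(y)\psi(P(y))\bigr).
$$
Each side is a sum of $k$ eigenvalues. So the resultant of $\rho_A$ and $\rho_B$ in $z$ vanishes on an open set, and hence identically. Both polynomials are monic of the same degree, and $\rho_A$ is irreducible. They are therefore equal.

**Step 3: $\chi_A=\chi_B$.** Let $\lambda'$ list the roots of $\chi_B$. The indicators of $k$-subsets span $\mathbb Q^n$, so Step 2 gives $\lambda'=T\lambda$ for a rational matrix $T$.

As in Selfridge and Straus (1958), we compare the power sums $s_m=\sum_i\lambda_i^m$. Let $\pi_m=\prod_{i=0}^{m-1}\frac{k-i}{n-i}$. The first three moments of a uniformly chosen root of $\rho_A$ are
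$$
\pi_1s_1,\qquad(\pi_1-\pi_2)s_2+\pi_2s_1^2,\qquad(\pi_1-3\pi_2+2\pi_3)s_3+3(\pi_2-\pi_3)s_1s_2+\pi_3s_1^3.
$$
Here $\pi_1>\pi_2$ and
$$
\pi_1-3\pi_2+2\pi_3=\frac{k(n-k)(n-2k)}{n(n-1)(n-2)}\ne0.
$$
So $\lambda$ and $\lambda'$ have the same first three power sums. By algebraic independence, $T$ preserves the polynomials $\sum x_i^2$ and $\sum x_i^3$. It is thus orthogonal, and the cubes of the entries in each column sum to one. Hence $T$ is a permutation matrix.

**Step 4: The row spaces.** Let $\Pi_A$ project onto $\operatorname{row}(A)$. Since
$$
\det\bigl(zI_d-\operatorname{diag}(y)\Pi_A\bigr)=z^{d-n}\chi_A(z,y),
$$
all corresponding principal minors of $\Pi_A$ and $\Pi_B$ agree. Real symmetric matrices with this property are conjugate by a diagonal sign matrix (Engel and Schneider, 1980). ∎

### B.3 Proof of Lemma 4.5

**Step 1: Common zeros.** Let $\mathcal U$ be an $m$-dimensional space of multilinear polynomials of degree at most two without constant term, where $m\ge1$. Put $t=\lfloor m/(2n)\rfloor$. We claim that a column is a common zero of $\mathcal U$ with probability at most
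$$
\theta_m=\min\{1-c_0,\ (t+1)(1-p)^t\}.
$$
The first bound is (F1). For the second, assume $t\ge1$ and consider the members of $\mathcal U$ that depend only on $x_1,\dots,x_i$. Their coefficients of $x_i$ form a space $\mathcal L_i$ of affine functions of the earlier variables. We have $\sum_i\dim\mathcal L_i=m$ and $\dim\mathcal L_i\le n$. So we can choose $t$ indices with $\dim\mathcal L_i\ge t$.

By (F2), the probability that one of these $t$ spaces vanishes entirely at $x$ is at most $t(1-p)^t$. Otherwise, at a common zero, each of the $t$ chosen bits is forced by the earlier bits. That has probability at most $(1-p)^t$.

**Step 2: The rank condition.** Let $\mathcal Q$ be spanned by the $D_0$ functions $x_ix_l$ on the cube, with $i\le k$ and $i\le l\le n$. The rank condition says that no nonzero member of $\mathcal Q$ vanishes on all columns.

Expose the columns in order and track the subspace of $\mathcal Q$ that vanishes so far. While its dimension is $m$, the number of columns that fail to reduce it is conditionally dominated by a variable $Z_m$ with $\Pr(Z_m\ge s)=\theta_m^s$.

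For a small constant $c$, we have $\mathbb Ee^{cZ_m}\le e^{C\theta_m}$. Also $\sum_m\theta_m\le2n/p^2$. Hence $D_0+Cn$ columns suffice with probability $1-e^{-n}$.

**Step 3: A kernel vector of maximal rank.** Choose $D_0$ exposed columns whose evaluation functionals form a basis of $\mathcal Q^*$. Let $q_j\in\mathcal Q$ be the dual basis. For binary $x$, the matrix
$$
\tilde S(x)=xx^\top-\sum_jq_j(x)a_ja_j^\top
$$
has its first $k$ rows equal to zero. If $x$ is a column of $A$, it has the form $S_A(y)$.

Suppose we have built $S=S_A(y)$ from exposed columns, with first $k$ rows zero and rank below $n-k$. Initially $S=0$. Pick a nonzero $v\in\ker S$ supported on the last $n-k$ coordinates. The quadratic $v^\top\tilde S(x)v$ equals $v_l^2$ at $x=e_l$ for $l>k$. By (F1), it is nonzero at the next column $a$ with probability at least $c_0$.

In that case, compress $S+\epsilon\tilde S(a)$ to $\operatorname{im}S\oplus\mathbb Rv$. Its determinant has a nonzero term linear in $\epsilon$, so the rank increases for small $\epsilon\ne0$. Another $Cn$ columns bring the rank to $n-k$ with probability $1-e^{-cn}$. ∎

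## Appendix C. Masking Below the Threshold

### C.1 Proof of Lemma 4.6

**Step 1: Choice of $F$.** Let $A_0$ consist of the first $m=k+\lceil C_1\log n\rceil$ rows. The hypothesis ensures $m\le n$. If $2m$ columns of $A_0$ have rank below $k$, at least $m$ of them lie in the span of their predecessors. By (F2), the probability that this happens for some $2m$ columns is at most
$$
d^{2m}4^m(1-p)^{(m-k)m}\le n^{-3}.
$$
A zero column also has probability at most $n^{-3}$. Exclude both events and choose a generic $\Theta\in\mathbb R^{k\times m}$. The columns $f_j$ of $\Theta A_0$ are then nonzero, and
$$
\text{each proper subspace of }\mathbb R^k\text{ contains }f_j\text{ for fewer than }2m\text{ indices }j.\tag{3}
$$

Set $F=\operatorname{row}(\Theta A_0)$, with projector $\Pi_F$. Expose the remaining rows one at a time. Each row $r$ gives $g=r-\Pi_Fr\in F'$. Let $Y$ be the space of $y$ with $\sum_jy_jg_jf_j=0$ for every $g$ obtained so far. It contains $(F\circ F')^\perp$, which contains $\mathbf 1$. It suffices to reach $Y=\mathbb R\mathbf 1$.

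**Step 2: Large $Y$ loses $k$ dimensions per row.** Suppose $w=\dim Y\ge C_2m\log n$. Choose $w$ coordinates $J$ and a basis of $Y$ that restricts to the standard basis on $J$.

The new constraint maps basis vector $j$ to $r(j)f_j+h_j$, where $h_j$ depends only on $\Pi_Fr$ and the entries of $r$ outside $J$. The vector $\Pi_Fr$ is determined by $A_0r$, so it has at most $(d+1)^m$ possible values.

Condition on the entries outside $J$, and substitute one fixed candidate for $\Pi_Fr$. The resulting $w$ vectors are independent. Expose them in order. Whenever $f_j$ is outside the current span, that span grows with probability at least $p$. If the final span is proper, (3) shows that there were at least $w-2m$ such opportunities and fewer than $k$ successes. This has probability at most $e^{-cw}$.

A union bound over the candidates shows that $\dim Y$ drops by $k$, except with probability $n^{-4}$.

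**Step 3: Small $Y$ keeps shrinking.** Let $y\in Y$ be nonconstant. If $y\circ F\subseteq F$, some matrix $T$ satisfies $Tf_j=y_jf_j$ for all $j$. The $f_j$ then lie in two proper subspaces, namely one eigenspace and the sum of the others. By (3), $d<4m$, a contradiction.

So some $f\in F$ has $y\circ f\notin F$. Then $\langle y\circ f,\,r-\Pi_Fr\rangle$ is a nonzero linear form in $r$, and the next row reduces $\dim Y$ with probability at least $p$.

Reserve the last $C_3m\log n$ rows for Step 3. The hypothesis gives $k(n-m-C_3m\log n)\ge d$, so the earlier rows bring $\dim Y$ below $C_2m\log n$. The reserved rows bring it to one, except with probability $n^{-3}$. ∎

### C.2 Proof of Lemma 4.7

Let $\mathcal N=\{Z\in\mathbb R^{k\times n}:ZG\Omega^\top=0\}$. Moving $\Omega$ in direction $HZ$, for $Z\in\mathcal N$, leaves $H$ unchanged to first order. The derivative of $\hat\ell_j$ in this direction is $2\langle Z,\Omega a_ja_j^\top\rangle$. When $\operatorname{row}(\Omega A)=F$, the rows of $ZA$ range freely over $F'$, so these derivatives fill $F\circ F'=\mathbf 1^\perp$.

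Let $\Psi(\Omega)$ be the Gram determinant of the matrices
$$
\Omega a_ja_j^\top\quad(j<d),\qquad e_\alpha e_\beta^\top\Omega G\quad(\alpha,\beta\le k).
$$
The second family is a basis of $\mathcal N^\perp$. By the previous paragraph, $\Psi$ is a nonzero integer polynomial, of degree at most $2(d+k^2)$. Define
$$
\mathcal E_A=\bigl\{\|\Omega\|\le n,\ \ \Psi(\Omega)\ge n^{-8(d+k^2)}\bigr\}.
$$
By Lemma A.1, this event has probability $1-O(n^{-2})$.

Now $\Psi$ is the Gram determinant of the second family times that of the projections of the first family onto $\mathcal N$. On $\mathcal E_A$, the first factor is at most $n^{Ck^2}$, and $\|H\|\le n^C$. The Jacobian $\mathcal J$ of the first $d-1$ scores therefore satisfies
$$
\det(\mathcal J\mathcal J^\top)\ge n^{-C(d+k^2)}.
$$
By Cauchy–Binet, one of its at most $(kn)^d$ maximal minors has modulus at least $\tau=n^{-C'(d+k^2)}$.

Fix a minor and condition on the entries of $\Omega$ that it does not use. A preimage of a score vector at which this minor is nonzero is a nonsingular solution of $d-1$ polynomial equations of degree at most $2k$. Bézout's theorem allows at most $(2k)^d$ such solutions.

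The Gaussian density is at most one. By the area formula, the probability that the scores lie in $E$ while this minor has modulus at least $\tau$ is at most $(2k)^d\operatorname{vol}(E)/\tau$. Sum over the minors. ∎

## Appendix D. Finite-Precision Analysis

### D.1 Proof of Theorem 6.1

The *norm* of a polynomial is the sum of the absolute values of its coefficients. Put $D=Ckn^3$. An *inverse* for $A$ consists of an integer polynomial $R_0$ and a symmetric matrix $R$ of integer polynomials, in $d$ variables, such that:

- all degrees are at most $D$ and all norms are at most $2^D$;
- $R_0(\hat\ell)M=R(\hat\ell)$ for every rank-$k$ sketch;
- $R_0(\hat\ell)$ is not identically zero in $\Omega$.

Steps 1–3 show that $A$ has an inverse with probability $1-O(1/n)$.

**Step 1: Pigeonhole.** The argument is in the spirit of Siegel's lemma. For a $k\times n$ matrix $W$ of indeterminates, let $q_a=\|Wa\|^2\in\mathbb Z[W]$. Define sets of polynomials
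$$
\mathcal S_0=\{0,1\},\qquad\mathcal S_{j+1}=\{f+q_{a_{j+1}}g:f,g\in\mathcal S_j\}.
$$
Call $a$ *determined at time $j$* if $(f,g)\mapsto f+q_ag$ is not injective on $\mathcal S_j^2$. In that case
$$
(g-g')q_a=f'-f\quad\text{for some }f,f',g,g'\in\mathcal S_j\text{ with }g\ne g'.\tag{4}
$$
Both differences are multilinear in $q_{a_1},\dots,q_{a_j}$, with coefficients in $\{0,\pm1\}$.

The sets $\mathcal S_j$ increase, and an undetermined column squares their size. Let $d_1=\Lambda kn$ for a large constant $\Lambda$. Members of $\mathcal S_{d_1}$ have degree at most $2d_1$ and norm at most $(1+kn^2)^{d_1}$. So the number of undetermined steps among the first $d_1$ is at most
$$
\log_2\log_2|\mathcal S_{d_1}|\le\log_2\binom{kn+2d_1}{kn}+O(\log n)\le kn\log_2(e+2e\Lambda)+O(\log n).
$$
For large $\Lambda$, this is less than $c_0d_1/2$.

**Step 2: Solving for $W^\top W$.** By Azuma's inequality, except with probability $e^{-cd_1}$, there is a time $j<d_1$ at which the determined vectors have $\mu_{j+1}$-measure greater than $1-c_0$. By (F1), their outer products span the symmetric matrices.

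Choose $N=\binom{n+1}2$ of them forming a basis. Use Cramer's rule to express $W^\top W$ through their values $q_a$, substitute (4), and clear denominators. This gives $R_0$ and $R$, depending only on the first $d_1$ columns, with
$$
R_0(q(W))\,W^\top W=R(q(W)),\qquad R_0(q(W))\not\equiv0,
$$
where $q(W)=(q_{a_j}(W))_{j\le d_1}$. Their degrees are at most $Nd_1\le D$, and their norms are at most $2N\cdot N!\,2^{Nd_1}\le2^D$. Substituting $W=H^{-1/2}\Omega$ gives $R_0(\hat\ell)M=R(\hat\ell)$.

**Step 3: The denominator survives normalization.** Since $d\ge d_1+k$, we may condition on all but the last $k$ columns, which form a matrix $A'$. Write $G=G_0+A'A'^\top$. For a $k\times k$ matrix $\Xi$, put $H_\Xi=\Omega G_0\Omega^\top+\Xi\Xi^\top$ and
$$
\Psi_\Omega(\Xi)=\det(H_\Xi)^D\,R_0\bigl((a_j^\top\Omega^\top H_\Xi^{-1}\Omega a_j)_{j\le d_1}\bigr).
$$
This is a polynomial in $\Xi$ of degree at most $2kD$. It is nonzero for almost every $\Omega$. Indeed, as a polynomial in $H_\Xi$ it takes the value $R_0(q(\Omega))$ at $I_k$, and the matrices $H_\Xi$ fill a set with interior.

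Let $\mathcal T$ be the set of $A'$ for which $A$ has rank $n$ and $R_0(\hat\ell)\equiv0$. For almost every $\Omega$, a nonzero polynomial of degree at most $2kD$ vanishes on $\{\Omega A':A'\in\mathcal T\}$. This is a rank deficiency of an evaluation matrix, so by continuity it holds for every $\Omega$.

Choose $\Omega$ whose rows have disjoint supports of size $\lfloor n/k\rfloor$, filled with distinct powers of two. The entries of $\Omega A'$ are then independent, with atoms of mass at most $(1-p)^{\lfloor n/k\rfloor}$. The Schwartz–Zippel argument gives
$$
\Pr(A'\in\mathcal T)\le2kD(1-p)^{\lfloor n/k\rfloor}\le1/n.
$$

**Step 4: Zero tests.** For each binary rank-$n$ matrix $B$ that has an inverse, fix one. Let $b_j$ be its columns and $G_B=BB^\top$. Say that $B$ *passes* if, at $z=\hat\ell$,
$$
R_0\ne0,\qquad b_j^\top Rb_j=z_jR_0\ \ (j\le d),\qquad RG_BR=R_0R,\qquad\operatorname{tr}(RG_B)=kR_0.
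$$
The true matrix passes almost surely. If $B$ passes, then $G_B^{1/2}(R/R_0)G_B^{1/2}$ belongs to $\mathrm{Gr}$ and shows that $\hat\ell\in\mathcal X_B$. By Theorem 5.1(a), the sparsest passing matrix is $A$, up to row order.

These conditions test at most $3^{nd}$ fixed integer polynomials $T$, each of degree at most $2D$ and norm at most $8^D$. Given $A$, the expression $\det(H)^{2D}T(\hat\ell)$ is an integer polynomial in $\Omega$ of degree at most $4kD$.

Apply Lemma A.1 with $t=4^{-nd}$, and use $\det H\le n^{Ck}$ when $\|\Omega\|\le n$. With probability $1-O(1/n)$, every test value is either zero or at least $2^{-CkDnd}$ in modulus. Each $T$ is $2D8^D$-Lipschitz on $[0,1]^d$ in the sup norm. After clipping the observed scores to $[0,1]$, a precision of $O(kDnd)=O(k^2n^4d)$ bits decides every test. ∎

### D.2 Proof of Theorem 6.2

**Lemma D.1.** *Fix a binary $A$ with $G\succeq I_n$, and linearly independent $u,v\in\{0,1,2\}^n$. Then $\Pr(|u^\top Mv|\le n^{-C})\le n^{-\gamma-2}$.*

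*Proof.* Choose an orthonormal basis $w_i$ with $G^{-1/2}u=\nu w_1$ and $G^{-1/2}v=\alpha w_1+\beta w_2$. Since $u,v$ are independent integer vectors and $\|G\|\le nd$, we have $|\nu|,|\beta|\ge n^{-C_1}$ and $|\alpha|\le2\sqrt n$.

Put $x_i=\Omega G^{1/2}w_i$ and $K=\sum_{i\ge2}x_ix_i^\top$. The Sherman–Morrison formula gives
$$
u^\top Mv=\frac{\nu\,q(x_1)}{1+x_1^\top K^{-1}x_1},\qquad q(x)=x^\top K^{-1}(\alpha x+\beta x_2).
$$
Direct expansion gives
$$
\nabla q^\top K\,\nabla q=4\alpha q+\beta^2x_2^\top K^{-1}x_2.
$$

The matrix $K$ dominates a $k\times k$ Wishart matrix with $n-1$ degrees of freedom. So, outside an event of probability $O(n^{-\gamma-3})$, we have $K\succeq I_k$, $\|\Omega\|\le n$ and $\|x_2\|\ge n^{-\gamma-3}$. Then $|u^\top Mv|\le n^{-C}$, for large $C$, implies
$$
|q(x_1)|\le n^{C_2-C},\qquad\max_i|\partial_iq(x_1)|\ge n^{-C_2},
$$
with $C_2$ independent of $C$.

Given $x_2,\dots,x_n$, the coordinates of $x_1$ are independent Gaussians of variance at least one. In each coordinate, $q$ has at most two monotone pieces. The displayed event therefore has probability at most $4kn^{2C_2-C}$. Take $C$ large. ∎

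**Step 1: The decoder.** Write $a_j=(a_j^-,x_j)$, so that $x=r_n$. Let $Q(a,\xi)$ be the quadratic form of $M$ on $\{0,1\}^{n-1}\times\{0,1\}$, and set
$$
l(a)=Q(a,1)-Q(a,0)=M_{nn}+2\sum_{i<n}M_{ni}a(i).
$$
With probability $1-e^{-cn}$, all $a_j^-$ are nonzero and $\|x\|_0<d/2$. By Lemma D.1, for some $\tau=n^{-C}$, with probability $1-O(1/n)$,
$$
|M_{ni}|\ge\tau\quad(i<n),\qquad|l(a_j^-)|\ge\tau\quad(j\le d).\tag{5}
$$

Let the observed scores $z_j$ have error at most $\delta=\tau/n^2$. The server looks for $W\in\mathbb R^{k\times n}$ and a binary $x'$ with $\|x'\|_0<d/2$ such that the form $Q'=\|W\cdot\|^2$ satisfies $|Q'(a_j^-,x_j')-z_j|\le\delta$ for all $j$. The pair $(H^{-1/2}\Omega,x)$ is feasible. We show that every feasible pair has $x'=x$.

**Step 2: From the columns to the cube.** No column lies in
$$
E=\bigl\{(a,\xi):|Q(a,\xi)-Q'(a,\xi')|>2\delta\text{ for both }\xi'\in\{0,1\}\bigr\}.
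$$
Sets of this form have $2kn$ real parameters. By (F3), uniformly over feasible pairs, some $\mu=\mu_j$ has $\mu(E)\le pc_0/2$. So for $a$ outside a set of measure $c_0/2$, each of the two values $Q(a,\cdot)$ is within $2\delta$ of a value $Q'(a,\cdot)$.

By (5) and (F2), $|l(a)|>4\delta$ outside measure $O(n^{-1/2})$, and then the two matches are distinct. Put $l'(a)=Q'(a,1)-Q'(a,0)$. A matching that preserves the last bit forces $|l-l'|\le4\delta$ at $a$. One that flips it forces $|l+l'|\le4\delta$.

By (5), one of $l\pm l'$ has at least $(n-1)/2$ coefficients of modulus at least $\tau$. So by (F2), one of the two matchings has measure $O(n^{-1/2})$. There is therefore a single permutation $\sigma$ of $\{0,1\}$ with
$$
|Q(a,\xi)-Q'(a,\sigma\xi)|\le2\delta
$$
outside a set of measure less than $c_0$. By (F1), this difference has $L^2(\mu)$ norm at most $4\delta$, and is at most $Cn\delta$ on the whole cube.

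**Step 3: Exact recovery.** For every $j$, feasibility now gives
$$
|Q(a_j^-,\sigma x_j')-Q(a_j^-,x_j)|\le Cn\delta+2\delta<\tau.
$$
By (5), $\sigma x_j'=x_j$ for all $j$. Both vectors have fewer than $d/2$ ones, so $\sigma$ is the identity and $x'=x$. ∎
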